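\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\co}{\mathsf c}
\newcommand{\si}{\mathsf s}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\trait}{\par\noindent\rule{\linewidth}{.5pt}\par}

\title{The exact distance to equilibrium\\ of velocity jump processes in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle moves freely on a torus and its velocity is redrawn at a constant rate. Miclo and Monmarch\'e computed its $L^2$ operator distance to equilibrium when the only velocities are $\pm1$. We determine this distance, at all times and for all rates, when the velocity is uniform on the sphere in dimension $d\geq2$, or follows any rotation invariant log-concave law. We also show that the two-velocity formula is a sharp lower bound for a large class of dynamics with refreshment, in an arbitrary potential.
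\end{abstract}

\tableofcontents

\section{Introduction: a volte-face in every direction}

Non-reversible Markov processes can mix much faster than reversible ones \cite{DHN}, but their spectrum says less about them. Let $(P_t)_{t\geq0}$ be a Markov semigroup with invariant probability $\mu$, and let $\|P_t-\mu\|$ be the norm on $L^2(\mu)$ of $f\mapsto P_tf-\int f\,d\mu$. For a reversible process this is an exponential function of $t$. Otherwise it is known for few models, such as the kinetic diffusions of \cite{GM}, diffusions with linear drift \cite{ASS}, and the \emph{volte-face} process of Miclo and Monmarch\'e \cite{MM}.

The volte-face is the simplest member of the following family. A particle travels on $\TT^d=(\RR/2\pi\ZZ)^d$ with velocity $y$, and at rate $\gamma>0$ this velocity is replaced by an independent sample from a law $\nu$ on $\RR^d$. The generator is
\[
\cL f=y\cdot\nabla_xf+\gamma(\Pi f-f),\qquad \Pi f(x,y)=\int f(x,z)\,\nu(dz),
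\]
and $\mu$ is the product of the uniform law and $\nu$. Throughout, we put $a=\gamma/2$. If $d=1$ and $\nu$ is uniform on $\{-1,1\}$, the particle turns round at rate $a$: this is the volte-face, or Goldstein--Taylor model. Consider the entire functions $\co(x,t)=\cos(t\sqrt x)$ and $\si(x,t)=\sin(t\sqrt x)/\sqrt x$, and set
\begin{equation}\label{Phi}
\Phi_\sigma(t)=\exp\Big(-at+\arsinh\big(a\,|\si(\sigma^2-a^2,t)|\big)\Big).
\end{equation}
The main theorem of \cite{MM} states that the volte-face satisfies $\|P_t-\mu\|=\Phi_1(t)$, for all $t$ if $a\geq1$ and for $t\leq\pi/(2\sqrt{1-a^2})$ if $a<1$. It also describes the norm for small and large times.\footnote{The exact expressions in \cite{MM} agree with \eqref{Phi}. The expansions printed next to them should read $1-at^3/6$ at the origin and, for $a>1$, have the prefactor $a/\sqrt{a^2-1}$ at infinity.} The proof computes the norm of a $2\times2$ matrix on each Fourier mode and then compares the modes. For $a<1$ no single mode dominates at all times.

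Later work on two velocities has produced optimal Lyapunov functionals \cite{AAS} and has treated rates that depend on the position \cite{AESW,DE}. With a continuum of velocities, each Fourier mode is an infinite-dimensional non-normal problem. The two standard cases are the Lorentz kinetic equation, where $\nu$ is uniform on the sphere, and the linear BGK equation, where $\nu$ is Gaussian. For these, hypocoercivity methods give explicit decay rates and short-time estimates that are uniform over the modes \cite{AAC,AAMN1,AAMN2,Tool}. The spectrum of each mode is also known \cite{CZ,SZ,KK}. To our knowledge, the norm itself has not been determined, nor the mode that realises it.

We assume that one of the following holds.
\begin{itemize}
\item[(C)] $d=2$ and $\nu$ is uniform on the unit circle.
\item[(L)] $\nu$ is invariant under the orthogonal group and its first marginal has a log-concave density.
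\end{itemize}
Case (L) contains the uniform law on the unit sphere for every $d\geq3$, whose marginal density is proportional to $(1-u^2)^{(d-3)/2}$. By Pr\'ekopa's theorem it also contains all orthogonally invariant log-concave densities in any dimension $d\geq1$, such as the Gaussian.

Let $\xi$ be the first coordinate of a vector with law $\nu$, and $w$ its density. Put
\[
\sigma^2=\EE\xi^2,\qquad \varphi(s)=\EE e^{is\xi},\qquad G(p)=\EE\frac1{p-i\xi},\qquad \gamma_c=\frac1{\pi w(0)}.
\]
In case (C), $\varphi$ is the Bessel function $J_0$, $G(p)=(p^2+1)^{-1/2}$ and $\gamma_c=1$. Finally, let $V_t$ be the Volterra operator on $L^2(0,t)$ given by
\[
V_th(s)=\int_0^s\varphi(s-u)h(u)\,du .
\]

\trait
\begin{thm}\label{main}
Assume {\rm(C)} or {\rm(L)}. For all $\gamma>0$ and $t>0$, the norm of $P_t$ on the Fourier mode $k\in\ZZ^d\setminus\{0\}$ is a non-increasing function of $|k|$, and
\begin{equation}\label{exact}
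\|P_t-\mu\|=e^{-\gamma t}\,\big\|(I+\gamma V_t)(I-\gamma V_t)^{-1}\big\|_{L^2(0,t)} .
\end{equation}
As $t\to0$, this equals $1-\gamma\sigma^2t^3/12+O(t^5)$. As $t\to+\infty$ there are three regimes.
\begin{itemize}
\item If $\gamma>\gamma_c$, the equation $\gamma G(p_0)=1$ has a unique root $p_0>0$, and
\[
\|P_t-\mu\|=\frac{e^{-(\gamma-p_0)t}}{\gamma p_0|G'(p_0)|}+O(e^{-\gamma t}).
\]
\item If $\gamma=\gamma_c$, then
\[
e^{\gamma t}\|P_t-\mu\|=
\begin{cases}
4t^2/\beta^2+O(1)&\text{in case {\rm(C)}},\\[1mm]
4w(0)\,t/J+o(t)&\text{in case {\rm(L)}}.
\end{cases}
\]
Here $\beta\approx1.875$ is the least positive root of $\cos\beta\cosh\beta=-1$, and $J=\int_\RR(w(0)-w(u))u^{-2}du\in(0,+\infty]$.
\item If $\gamma<\gamma_c$, then
\[
e^{\gamma t}\|P_t-\mu\|=
\begin{cases}
\dfrac{4\gamma^2\,t}{\pi\sqrt{1-\gamma^2}}+O(1)&\text{in case {\rm(C)}},\\[4mm]
\dfrac{\gamma_c+\gamma}{\gamma_c-\gamma}+o(1)&\text{in case {\rm(L)}}.
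\end{cases}
\]
In case {\rm(L)} the limit is an upper bound at every time.
\end{itemize}
\end{thm}
\trait

\medskip
The competition between modes observed in \cite{MM} therefore disappears on spheres as soon as $d\geq2$. As an example, on the sphere of $\RR^3$ we have $G(p)=\arctan(1/p)$ and $\gamma_c=2/\pi$. According as $\gamma$ is above, at or below this threshold, the norm is equivalent to
\[
\frac{2\,e^{-(\gamma-\cot(1/\gamma))t}}{\gamma\sin(2/\gamma)},\qquad 2t\,e^{-2t/\pi},\qquad \frac{2+\pi\gamma}{2-\pi\gamma}\,e^{-\gamma t}.
\]
In the plane, an unbounded prefactor is present for every $\gamma\leq1$.

We have no elementary expression for the right-hand side of \eqref{exact}, but we shall place it between two functions of the form \eqref{Phi}. The lower bound holds far beyond the torus. Consider any measure-preserving flow that is reversed by flipping the velocity, and refresh the velocity at rate $\gamma$. Then
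\[
\|P_t-\mu\|\geq\Phi_\sigma(t)\qquad\text{whenever }(\sigma^2-a^2)t^2\leq\pi^2,
\]
where $\sigma^2$ is now the spectral gap of the associated reversible diffusion (Theorem \ref{general}). This covers randomised Hamiltonian Monte Carlo. It also covers the multidimensional process with a potential that is left untreated in \cite[Section 5.2]{MM}.

Several ingredients are borrowed. The eigenvalue $p_0-\gamma$ and its threshold are classical for the standard velocity laws \cite{CZ,SZ,KK}. On a fixed mode with bounded velocities, the coefficient of $t^3$ also follows from \cite[Theorem 4.1]{AAMN1}. The function $(1+\gamma G)/(1-\gamma G)$ is the reciprocal of a characteristic function in the sense of Liv\v sic and Sz.-Nagy--Foias, and Lemma \ref{balance} is a form of the energy balance of that theory \cite{Liv,SNF}. For transport in a slab, the link between real singularities of this function and polynomial growth is studied by Romanov \cite{Rom}, following his work with Kuperin and Naboko. To compare the modes we combine Sarason's interpolation theorem \cite{Sar} with the subordination property of starlike Cauchy transforms. In \cite[Section 6.3]{FHS} the latter appears under the name of monotone selfdecomposability.

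Formula \eqref{exact} is proved in Section \ref{calcul} and the rest of Theorem \ref{main} in Section \ref{times}. Section \ref{back} gives the two elementary bounds. Section \ref{gener} deals with potentials and with anisotropic velocities. Some auxiliary lemmas are deferred to the appendix.

\section{Exact computation of the norm}\label{calcul}

The spaces $\{e^{ik\cdot x}g(y):g\in L^2(\nu)\}$, $k\in\ZZ^d$, form an orthogonal decomposition of $L^2(\mu)$. On the $k$-th of them, $P_t$ acts as $e^{-\gamma t}\exp(t(ik\cdot y+\gamma\Pi))$. We first turn the norm of this operator into that of a scalar convolution in time, and then compare the convolutions. Scalar products are linear in the second variable, and $\CC_+=\{\re p>0\}$.

\subsection*{Norms of the restrictions}

\begin{lem}\label{balance}
Let $A$ be a skew-adjoint operator and $\Pi\neq0$ an orthogonal projection on a Hilbert space $H$. Put $T_t=e^{t(A+\gamma\Pi)}$. Then
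\begin{equation}\label{gram}
T_tT_t^*=I+2\gamma\int_0^tT_s\Pi T_s^*\,ds ,
\end{equation}
and $\|T_t\|$ equals the norm of the operator $\Theta_t$ on $L^2(0,t;\Pi H)$ defined by
\[
\Theta_th(s)=h(s)+2\gamma\int_0^s\Pi T_{s-u}h(u)\,du .
\]
Moreover $\|T_t\|$ is non-decreasing in $t$, and $1\leq\|T_t\|\leq e^{\gamma t}$.
\end{lem}

\begin{proof}
For $v\in D(A)$ we have $\frac d{ds}\|T_s^*v\|^2=2\gamma\|\Pi T_s^*v\|^2$. By density this gives \eqref{gram} and the last assertion.

For $h\in L^2(0,t;\Pi H)$, let $g(s)=\int_0^sT_{s-u}h(u)\,du$ and $Bh=g(t)$. Then $B^*v(s)=\Pi T_{t-s}^*v$, so \eqref{gram} reads $T_tT_t^*=I+2\gamma BB^*$. By Duhamel's formula, $e^{-sA}g(s)=\int_0^se^{-uA}(\gamma\Pi g+h)(u)\,du$. Hence $\|g\|^2$ is absolutely continuous, and almost everywhere
\[
2\gamma\frac d{ds}\|g\|^2=4\gamma^2\|\Pi g\|^2+4\gamma\re\langle\Pi g,h\rangle=\|h+2\gamma\Pi g\|^2-\|h\|^2 .
\]
Integrating gives $\Theta_t^*\Theta_t=I+2\gamma B^*B$. Thus $\|T_t\|^2=1+2\gamma\|B\|^2=\|\Theta_t\|^2$.
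\end{proof}

Let $\cA$ be the set of functions that are holomorphic and bounded on some half-plane $\{\re p>c\}$. Take $\theta\in\cA$ and $h\in L^2(0,t)$, with Laplace transform $\hat h$. By the Paley--Wiener theorem, $\theta\hat h$ is the Laplace transform of a locally square integrable function $g$ on $\RR_+$. We write $\|\theta\|_t$ for the norm of the operator $h\mapsto g|_{(0,t)}$ on $L^2(0,t)$. The properties of this seminorm that we need are listed in Lemma \ref{causal}.

For an arbitrary real random variable $\xi$, set
\[
G_\xi(p)=\EE\frac1{p-i\xi},\qquad \theta_\xi=\frac{1+\gamma G_\xi}{1-\gamma G_\xi},\qquad N_\xi(t)=\|\theta_\xi\|_t .
\]
On $\CC_+$ we have $\re G_\xi>0$ and $|G_\xi(p)|\leq1/\re p$. In particular $\theta_\xi\in\cA$.

Apply Lemma \ref{balance} on the $L^2$ space of the underlying probability, with $A$ the multiplication by $i\xi$ and $\Pi$ the expectation. Then $\Theta_th=h+2\gamma\,r*h$, where $r(s)=\langle1,T_s1\rangle$. Duhamel's formula gives $r=\varphi+\gamma\,\varphi*r$, with $\varphi(s)=\EE e^{is\xi}$. Since $\hat\varphi=G_\xi$, it follows that
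\begin{equation}\label{kernel}
\theta_\xi=1+2\gamma\hat r\quad\text{on }\{\re p>\gamma\},\qquad |r(s)|\leq e^{\gamma s},
\end{equation}
and that
\begin{equation}\label{N}
\big\|e^{t(i\xi+\gamma\Pi)}\big\|=N_\xi(t)=\big\|(I+\gamma V_t)(I-\gamma V_t)^{-1}\big\| .
\end{equation}
On the mode $k=0$, the operator $P_t-\mu$ is $e^{-\gamma t}(I-\Pi)$. Since $N_\xi\geq1$, this mode can be ignored. For any law $\nu$ we obtain
\begin{equation}\label{sup}
\|P_t-\mu\|=e^{-\gamma t}\sup_{k\neq0}N_{k\cdot y}(t),
\end{equation}
where $y$ has law $\nu$.

We shall need the two-velocity computation of \cite{MM}, which we recall in our notation.

\begin{lem}\label{two}
If $\xi$ is uniform on $\{-\sigma,\sigma\}$ with $\sigma>0$, then $G_\xi(p)=p/(p^2+\sigma^2)$, $N_\xi(t)=e^{\gamma t}\Phi_\sigma(t)$ and $r=\rho_{\sigma^2}$. Here, for $\lambda\geq0$,
\[
\rho_\lambda(s)=e^{as}\big(\co(\lambda-a^2,s)+a\,\si(\lambda-a^2,s)\big),\qquad \hat\rho_\lambda(p)=\frac p{p^2-\gamma p+\lambda}.
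\]
\end{lem}

\begin{proof}
In the orthonormal basis $(1,i\xi/\sigma)$, the operator $i\xi+\gamma\Pi$ has matrix $aI+D$, where $D=\left(\begin{smallmatrix}a&-\sigma\\ \sigma&-a\end{smallmatrix}\right)$ and $D^2=(a^2-\sigma^2)I$. Hence
\begin{equation}\label{matrix}
T_t=e^{at}(\co\,I+\si\,D),
\end{equation}
with $\co$ and $\si$ evaluated at $(\sigma^2-a^2,t)$. This gives $r$. The matrix $\co\,I+\si\,D$ has determinant $1$ and squared Hilbert--Schmidt norm $2+4a^2\si^2$. Its singular values are therefore $\exp(\pm\arsinh(a|\si|))$.
\end{proof}

\subsection*{Comparison of the modes}

The next lemma compares two norms without computing either of them.

\begin{lem}\label{subord}
Let $\xi$ and $\xi'$ be real random variables. Suppose that $G_{\xi'}=G_\xi\circ\omega$, where $\omega$ is holomorphic on $\CC_+$ and $\re\omega(p)\geq\re p$. Then $N_{\xi'}(t)\leq N_\xi(t)$ for all $t>0$ and $\gamma>0$.
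\end{lem}

\begin{proof}
Let $r$ be the kernel attached to $\xi$, and put $\theta^\circ(p)=1+2\gamma\int_0^tr(s)e^{-ps}ds$. Then $\theta^\circ\in H^\infty(\CC_+)$ and $\|\theta^\circ\|_t=N_\xi(t)$.

Take any $\psi\in H^\infty(\CC_+)$ and let $\chi=\theta^\circ-e^{-tp}\psi$. By \eqref{kernel}, there is a constant $K$ such that $|\theta_\xi(p)-\chi(p)|\leq Ke^{-t\re p}$ for $\re p\geq\gamma+1$. Since $\theta_{\xi'}=\theta_\xi\circ\omega$, on the same half-plane we have
\[
|\theta_{\xi'}(p)-\chi(\omega(p))|\leq Ke^{-t\re\omega(p)}\leq Ke^{-t\re p}.
\]
By Lemma \ref{causal}(a) and (b), $N_{\xi'}(t)=\|\chi\circ\omega\|_t\leq\sup_{\CC_+}|\chi|$. By Sarason's theorem, Lemma \ref{causal}(d), the infimum of the last quantity over $\psi$ is $\|\theta^\circ\|_t$.
\end{proof}

We shall construct $\omega$ from the flow of the vector field $-G/G'$. Log-concavity enters through the following lemma.

\begin{lem}\label{star}
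Suppose that $\xi$ has a log-concave density, or is as in case {\rm(C)}, and let $G=G_\xi$. Then $G$ is injective on $\CC_+$, its derivative does not vanish there, and $b=-G/G'$ satisfies $\re b(p)\geq\re p$.
\end{lem}

\begin{proof}
In case (C) we have $b(p)=p+1/p$. Consider next a smooth positive density $w=e^{-U}$, with $U$ convex and $w'$ integrable. An integration by parts gives
\[
G'(p)=i\int\frac{U'(u)w(u)}{p-iu}\,du .
\]
Write $p=x+i\tau$, so that $(p-iu)^{-1}=(x+i(u-\tau))/|p-iu|^2$. Let $Z$ be the mass of the measure $w(u)|p-iu|^{-2}du$, and let $[\,\cdot\,]$ denote the mean under this measure once normalised. Then
\[
G=Z\big(x+i[u-\tau]\big),\qquad -G'=Z\big([(u-\tau)U']-ix[U']\big).
\]
Consequently
\[
\re\big(-G'\,\overline G\big)=Z^2x\,\big([uU']-[u][U']\big)\geq0,
\]
because two non-decreasing functions of $u$ have a non-negative covariance.

If $w$ is any log-concave density, its convolution with a centred Gaussian is of the type just considered. As the variance of the Gaussian tends to $0$, the values $G(p)$ and $G'(p)$ converge. Hence $\re(-G'/G)\geq0$ on $\CC_+$ in general.

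By dominated convergence, $pG(p)\to1$ and $p^2G'(p)\to-1$ as $p\to+\infty$. So $-G'/G$ is not constant, and its real part is positive everywhere. Thus $b$ maps $\CC_+$ to itself and $b(p)/p\to1$. Lemma \ref{julia} gives $\re b(p)\geq\re p$.

In both cases $\log G$ is well defined, since $\re G>0$. For $p\neq q$,
\[
\frac{\log G(p)-\log G(q)}{q-p}=\int_0^1\frac{ds}{b(p+s(q-p))}
\]
has positive real part. This proves injectivity.
\end{proof}

\begin{lem}\label{monotone}
Under the assumptions of Lemma \ref{star}, $N_{\kappa\xi}(t)$ is a non-increasing function of $\kappa>0$.
\end{lem}

\begin{proof}
The conclusion of Lemma \ref{star} is preserved when $\xi$ is multiplied by a positive constant. So it is enough to prove $N_{\kappa\xi}\leq N_\xi$ for $\kappa>1$.

Given $p\in\CC_+$, solve $q'(s)=b(q(s))$ with $q(0)=p/\kappa$. As long as the solution exists,
\[
G(q(s))=e^{-s}G(p/\kappa),\qquad \re q(s)\geq e^s\re p/\kappa .
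\]
Now $G$ tends to $0$ at infinity in each half-plane $\{\re q\geq\delta\}$ with $\delta>0$. On bounded time intervals the solution therefore stays in a compact subset of $\CC_+$. It thus exists for all $s\geq0$, and it depends holomorphically on $p$. The function $\omega(p)=q(\log\kappa)$ satisfies
\[
\re\omega(p)\geq\re p,\qquad G(\omega(p))=\kappa^{-1}G(p/\kappa)=G_{\kappa\xi}(p).
\]
Lemma \ref{subord} now applies.
\end{proof}

Under (C) or (L), the variable $k\cdot y$ has the law of $|k|\xi$. Lemma \ref{monotone}, together with \eqref{N} and \eqref{sup}, proves the monotonicity in $|k|$ and formula \eqref{exact}.

\section{From short times to long times}\label{times}

In this section we assume (C) or (L) and drop the index $\xi$. Thus
\[
e^{\gamma t}\|P_t-\mu\|=N(t)=\|\theta\|_t,\qquad \theta=\frac2{1-\gamma G}-1 .
\]

\subsection*{Short times}

The variable $\xi$ is symmetric and has moments of all orders, so $\varphi(s)=\cos(\sigma s)+O(s^4)$. Hence $V_t$ differs by $O(t^5)$ in norm from the corresponding operator for the uniform law on $\{-\sigma,\sigma\}$. Both operators have norm at most $t$, and the map $V\mapsto2(I-\gamma V)^{-1}-I$ is Lipschitz near $0$. By Lemma \ref{two}, $\|P_t-\mu\|=\Phi_\sigma(t)+O(t^5)$. Expanding \eqref{Phi} gives $\log\Phi_\sigma(t)=-a\sigma^2t^3/6+O(t^5)$, which is the announced behaviour.

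\subsection*{Above the threshold}

On $(0,\infty)$ the function $G(p)=\int p\,w(u)(p^2+u^2)^{-1}du$ is real and injective. It decreases from $\pi w(0)=1/\gamma_c$ to $0$. For $\gamma>\gamma_c$ this gives the existence and uniqueness of $p_0$.

Since $G$ is open and injective on $\CC_+$, the function $|1-\gamma G|$ is bounded below outside any neighbourhood of $p_0$. Therefore
\[
\theta(p)-\frac{2}{\gamma|G'(p_0)|}\,\frac1{p-p_0}
\]
belongs to $H^\infty(\CC_+)$. Lemmas \ref{causal}(b) and \ref{poles} yield $N(t)=e^{p_0t}/(\gamma p_0|G'(p_0)|)+O(1)$.

\subsection*{At and below the threshold: the circle}

Put $z=\sqrt{p^2+1}$, which lies in $\CC_+$. Then
\[
\theta=\frac{z+\gamma}{z-\gamma}=\frac{4\gamma^2}{p^2+1-\gamma^2}+\frac{z+3\gamma}{z+\gamma},
\]
and the last term has modulus at most $3$. Hence, for all $t$ and $\gamma$,
\[
\Big|N(t)-4\gamma^2\Big\|\frac1{p^2+1-\gamma^2}\Big\|_t\Big|\leq3 .
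\]
Lemma \ref{poles} gives the two remaining statements of Theorem \ref{main} in case (C).

\subsection*{At and below the threshold: log-concave marginals}

In case (L), the density $w$ is even and non-increasing on $\RR_+$. Let $E=1/\gamma_c-G$. For $p=x+i\tau\in\CC_+$,
\begin{equation}\label{E}
\re E=x\int_\RR\frac{w(0)-w(u)}{|p-iu|^2}\,du,\qquad
\im E=\int_0^\infty\frac{s\,\big(w(\tau-s)-w(\tau+s)\big)}{x^2+s^2}\,ds .
\end{equation}
In particular $0<\re G<1/\gamma_c$. If $\gamma<\gamma_c$, it follows that
\[
|\theta|\leq\frac{1+\gamma\re G}{1-\gamma\re G}\leq\frac{\gamma_c+\gamma}{\gamma_c-\gamma}\qquad\text{on }\CC_+ .
\]
This bound is approached as $p\downarrow0$. By Lemma \ref{causal}(b), $N(t)$ increases to it.

The critical case requires a global estimate.

\begin{lem}\label{lowE}
In case {\rm(L)} there is $c>0$ such that $|E(p)|\geq c\min(1,|p|)$ on $\CC_+$.
\end{lem}

\begin{proof}
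Splitting the integral at $|u|=|p|/2$ gives $\re G(p)\leq2/|p|+\pi w(|p|/2)$. So there is $L>0$ such that $\re E\geq1/(2\gamma_c)$ for $|p|\geq L$.

Now let $|p|\leq L$. By symmetry we may assume $\tau\geq0$. The first formula in \eqref{E} gives
\[
\re E\geq x\int_\RR\frac{w(0)-w(u)}{(L+|u|)^2}\,du ,
\]
a positive multiple of $x$. In the second formula the integrand is non-negative, so $\im E(x+i\tau)\geq\im E(L+i\tau)\geq0$.

For $\tau>0$ the number $\im E(L+i\tau)$ is not zero, since otherwise $G(L+i\tau)=G(L-i\tau)$, against injectivity. Moreover $\im E(L+i\tau)/\tau\to-G'(L)>0$ as $\tau\to0$. By continuity, $\im E(L+i\tau)$ is at least a positive multiple of $\tau$ on $[0,L]$.
\end{proof}

Let $\gamma=\gamma_c$, so that $\theta=2/(\gamma_cE)-1$. Put $\alpha=2/(\gamma_cJ)\geq0$ and
\[
F_t(q)=\frac1t\,\theta\Big(\frac qt\Big)-\frac\alpha q .
\]
By \eqref{E} and monotone convergence, $E(x)/x\to J$ as $x\downarrow0$. Hence $F_t(q)\to0$ as $t\to\infty$, for each real $q>0$. Lemma \ref{lowE} gives $|F_t(q)|\leq K(1/t+1/|q|)$ on $\CC_+$, for some constant $K$. By Vitali's theorem, $F_t\to0$ locally uniformly on $\CC_+$. The same bound then shows that the convergence is uniform on $\{\re q\geq1\}$.

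By Lemma \ref{causal}(b), $\|F_t\|_1\to0$. Lemmas \ref{causal}(c) and \ref{poles} finally give
\[
\frac{N(t)}t=\Big\|F_t+\frac\alpha q\Big\|_1\longrightarrow\frac{2\alpha}\pi=\frac{4w(0)}J .
\]
The proof of Theorem \ref{main} is complete.

\begin{rmk}
On the unit sphere of $\RR^d$, $d\geq2$, the asymptotic rate is largest exactly at
\[
\gamma=\gamma_c=\frac{\Gamma((d-1)/2)}{\sqrt\pi\,\Gamma(d/2)} .
\]
Indeed, the rate is $\gamma$ for $\gamma\leq\gamma_c$, and it is $\ell(p_0)$ for $\gamma>\gamma_c$, where $\ell(p)=1/G(p)-p$. We have $\ell(0+)=\gamma_c$, and $0<\ell(p)\leq\sigma^2/p$ by Jensen's inequality. The Laplace transform of Bessel's equation $s\varphi''+(d-1)\varphi'+s\varphi=0$ is $(1+p^2)G'=(d-3)pG-(d-2)$. In terms of $\ell$, it reads
\[
(1+p^2)\ell'=(d-1)p\ell+(d-2)\ell^2-1 .
\]
At a critical point of $\ell$ we get $(1+p^2)\ell''=(d-1)\ell>0$. So $\ell$ has no local maximum. Being positive with limit $0$ at infinity, it is decreasing.
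\end{rmk}

\section{From a continuum of velocities to two}\label{back}

Formula \eqref{exact} can be enclosed between the first-mode norms of two volte-faces, with speeds $\sigma$ and $\gamma_c/2$.

\trait
\begin{thm}\label{sandwich}
Assume {\rm(C)} or {\rm(L)}. For all $\gamma>0$ and $t>0$,
\[
\|P_t-\mu\|\leq\Phi_{\gamma_c/2}(t).
\]
If $(\sigma^2-a^2)t^2\leq\pi^2$, and in particular for all $t$ when $\gamma\geq2\sigma$, we also have
\[
\|P_t-\mu\|\geq\Phi_\sigma(t).
\]
\end{thm}
\trait

\begin{proof}
The lower bound is Theorem \ref{general} below, applied on $L^2(\nu)$ with $A=i\xi$ and $Rg(y)=g(-y)$.

For the upper bound, put $\sigma_0=\gamma_c/2$. The function $G$ omits the half-line $[1/(2\sigma_0),\infty)$. In case (L) this is because $\re G<1/\gamma_c$, and in case (C) it is clear from the formula for $G$. Since also $\re G>0$, the function $1-4\sigma_0^2G^2$ omits $(-\infty,0]$. With the principal square root,
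\[
\omega=\frac{1+\sqrt{1-4\sigma_0^2G^2}}{2G}
\]
is thus holomorphic and non-zero on $\CC_+$, and it satisfies $\omega+\sigma_0^2/\omega=1/G$. Taking real parts gives $(1+\sigma_0^2/|\omega|^2)\re\omega>0$. Since $\omega(p)/p\to1$ as $p\to+\infty$, Lemma \ref{julia} yields $\re\omega(p)\geq\re p$. Finally $G=\omega/(\omega^2+\sigma_0^2)$, so Lemmas \ref{two} and \ref{subord} give $N_\xi(t)\leq e^{\gamma t}\Phi_{\sigma_0}(t)$.
\end{proof}

The ratio of the two speeds is $\sqrt2$ for the circle, $\pi/\sqrt3$ for the sphere of $\RR^3$ and $\sqrt{2\pi}$ for the Gaussian. The lower bound cannot hold for all $\gamma$ and $t$. Indeed $\Phi_\sigma(t)\geq e^{-\gamma t/2}$, whereas the true rate is $\gamma$ below the threshold.

\section{Generalisations}\label{gener}

\subsection{In the presence of a potential}

With a potential there are no Fourier modes, and $\Pi$ has infinite rank. The lower bound survives because it needs only the reversal of velocities.

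Let $A$ and $\Pi$ be as in Lemma \ref{balance}, on a complex Hilbert space $H$. Suppose that $R$ is a unitary involution of $H$ which preserves $D(A)$ and satisfies
\[
RA=-AR,\qquad R\Pi=\Pi .
\]
In applications, $H$ is the space of centred functions in $L^2(\mu)$ and $A$ generates a flow that preserves $\mu$. The projection $\Pi$ averages over the velocity, and $R$ changes its sign.

\trait
\begin{thm}\label{general}
Let $\cL=A+\gamma(\Pi-I)$, and let $\sigma\in(0,\infty)$ satisfy
\[
\sigma\geq\inf\{\|Af\|:\ f\in D(A)\cap\Pi H,\ \|f\|=1\}.
\]
Then, for every $t>0$ such that $(\sigma^2-a^2)t^2\leq\pi^2$,
\[
\|e^{t\cL}\|\geq\Phi_\sigma(t).
\]
If equality holds for some $t>0$ with $(\sigma^2-a^2)t^2<\pi^2$, then every unit vector $f\in D(A)\cap\Pi H$ with $\|Af\|\leq\sigma$ satisfies $A^2f=-\sigma^2f$.
\end{thm}
\trait

\medskip
In the equality case, such a vector $f$ spans with $Af$ an invariant plane on which $\cL$ acts as on the first mode of a volte-face with speed $\sigma$. By Lemma \ref{two}, that mode gives equality at all times, so the bound cannot be improved.

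The first step of the proof shows that the autocorrelation of a function of the position is always a mixture of two-velocity autocorrelations.

\begin{lem}\label{mixture}
Let $f\in D(A)\cap\Pi H$ be a unit vector and let $r(s)=\langle f,T_sf\rangle$. There is a probability measure $m$ on $[0,\infty)$ such that
\[
r(s)=\int\rho_\lambda(s)\,m(d\lambda)\quad\text{for all }s\geq0,\qquad\int\lambda\,m(d\lambda)\leq\|Af\|^2 .
\]
If $m$ is the Dirac mass at $\|Af\|^2$, then $A^2f=-\|Af\|^2f$.
\end{lem}

\begin{proof}
For $\zeta\in\CC\setminus(-\infty,0]$, let $p=a+\sqrt{a^2+\zeta}$, so that $\zeta=p^2-\gamma p$. On $D(A^2)$ define
\[
Q(\zeta)=-A^2+\zeta+\gamma p\,(I-\Pi).
\]
The operator $-A^2$ is self-adjoint and non-negative, and $Q(\zeta)^*=Q(\bar\zeta)$. If $\zeta>0$, then $Q(\zeta)\geq\zeta$. If $\im\zeta>0$, then $\im p>0$, and so $\im\langle v,Q(\zeta)v\rangle\geq\im\zeta\,\|v\|^2$. Hence $Q(\zeta)$ is always invertible. The function
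\[
F(\zeta)=\langle f,Q(\zeta)^{-1}f\rangle
\]
is holomorphic on $\CC\setminus(-\infty,0]$, positive on $(0,\infty)$, and satisfies $\im F\leq0$ in the upper half-plane. These properties characterise Stieltjes functions \cite[Chapters 2 and 7]{SSV}. That is,
\[
F(\zeta)=c+\int_{[0,\infty)}\frac{m(d\lambda)}{\zeta+\lambda}
\]
for some $c\geq0$ and some positive measure $m$.

For $\zeta>0$ the form domain of $Q=Q(\zeta)$ is $D(A)$, and $\|Q^{1/2}f\|^2=\zeta+\|Af\|^2$. The Cauchy--Schwarz inequality, applied to $1=\langle Q^{1/2}f,Q^{-1/2}f\rangle$, gives the first of the bounds
\begin{equation}\label{CS}
\frac1{\zeta+\|Af\|^2}\leq F(\zeta)\leq\frac1\zeta .
\end{equation}
The second follows from $Q\geq\zeta$. Letting $\zeta\to\infty$, we find that $c=0$ and that $m$ is a probability. Next,
\[
\int\frac{\zeta\lambda}{\zeta+\lambda}\,m(d\lambda)=\zeta\big(1-\zeta F(\zeta)\big)\leq\|Af\|^2 ,
\]
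and monotone convergence bounds the mean of $m$. If $m$ is the Dirac mass at $\|Af\|^2$, the first bound in \eqref{CS} is an equality. Then $Q^{1/2}f$ and $Q^{-1/2}f$ are proportional, so $Q^{-1}f=f/(\zeta+\|Af\|^2)$. This means that $A^2f=-\|Af\|^2f$.

It remains to identify $r$. Take a real $p>\gamma$, and put $v=(p-A-\gamma\Pi)^{-1}f$ and $v_\pm=(v\pm Rv)/2$. Since $R\Pi=\Pi R=\Pi$, the equation for $v$ splits into
\[
pv_-=Av_+,\qquad (p-\gamma\Pi)v_+-Av_-=f .
\]
Hence $v_+\in D(A^2)$ and $Q(p^2-\gamma p)v_+=pf$. Therefore
\[
\hat r(p)=\langle f,v_+\rangle=pF(p^2-\gamma p)=\int\hat\rho_\lambda(p)\,m(d\lambda).
\]
As $|\rho_\lambda(s)|\leq e^{\gamma s}$ for all $\lambda\geq0$, Fubini's theorem and the injectivity of the Laplace transform finish the proof.
\end{proof}

The kernel $\rho_{\sigma^2}$ may change sign on $[0,t]$. The second step shows that the corresponding extremal function does not.

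\begin{lem}\label{positive}
Let $\sigma,t>0$ satisfy $(\sigma^2-a^2)t^2<\pi^2$, and put $n=e^{\gamma t}\Phi_\sigma(t)$. There is a continuous function $h>0$ on $[0,t]$ such that
\[
h(s)+2\gamma\,(\rho_{\sigma^2}*h)(s)=n\,h(t-s)\qquad(0\leq s\leq t).
\]
\end{lem}

\begin{proof}
In this proof $T_s$ is the real matrix \eqref{matrix}, $e_1=(1,0)$, $\Pi$ is the projection on $e_1$, and $R=\operatorname{diag}(1,-1)$. We have $T_s^*=RT_sR$, so $RT_t$ is symmetric, with norm $n$. Its determinant is negative and its trace $2ae^{at}\si(\sigma^2-a^2,t)$ is positive. Its eigenvalue of largest modulus is therefore $+n$. Choose a real $v\neq0$ with $RT_tv=nv$, and put $z(s)=\langle e_1,T_sv\rangle$. Then $z(t)=nz(0)$.

The function $g(s)=e^{-as}z(s)$ solves $g''+(\sigma^2-a^2)g=0$. It is not identically zero, because $\sigma>0$ and $v\neq0$. By the assumption on $t$, it has at most one zero in $[0,t]$, and any zero is simple. In view of $z(t)=nz(0)$, it has none. Changing the sign of $v$ if necessary, we may assume $z>0$.

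Let $h(s)=z(t-s)=\langle e_1,T_{t-s}^*Rv\rangle$. Using \eqref{gram} and $T_t^*Rv=nv$, we get
\begin{align*}
2\gamma\,(\rho_{\sigma^2}*h)(s)&=2\gamma\int_0^s\langle e_1,T_u\Pi T_u^*\,T_{t-s}^*Rv\rangle\,du\\
&=\langle e_1,(T_sT_s^*-I)T_{t-s}^*Rv\rangle=nz(s)-h(s).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Suppose first that $(\sigma^2-a^2)t^2<\pi^2$ and that $f\in D(A)\cap\Pi H$ is a unit vector with $\|Af\|\leq\sigma$. By Lemmas \ref{mixture} and \ref{jensen}, $r\geq\rho_{\sigma^2}$ on $(0,t]$, and the inequality is strict unless $m=\delta_{\sigma^2}$.

Take $h$ from Lemma \ref{positive}, and apply the operator $\Theta_t$ of Lemma \ref{balance} to the function $s\mapsto h(s)f$. Since $h>0$,
\[
\langle f,\Theta_t(hf)(s)\rangle=h(s)+2\gamma\,(r*h)(s)\geq n\,h(t-s)>0 .
\]
Taking $L^2$ norms gives $\|T_t\|=\|\Theta_t\|\geq n$, that is, $\|e^{t\cL}\|\geq\Phi_\sigma(t)$. Equality forces $m=\delta_{\sigma^2}$. By Lemma \ref{mixture} we then have $\|Af\|=\sigma$ and $A^2f=-\sigma^2f$.

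If no such $f$ exists, apply the above with a slightly larger $\sigma'$ and let $\sigma'\downarrow\sigma$. The case $(\sigma^2-a^2)t^2=\pi^2$ follows because $\|T_t\|$ is non-decreasing and $\Phi_\sigma$ is continuous.
\end{proof}

Here are two applications. In both, the position has the invariant law $\varpi\propto e^{-U}dx$, and the infimum runs over smooth, compactly supported, non-constant functions.
\begin{itemize}
\item For randomised Hamiltonian Monte Carlo on $\RR^d$, the velocities are standard Gaussian and $A=y\cdot\nabla_x-\nabla U\cdot\nabla_y$. Suppose that $U$ is $C^2$ and bounded below, so that the flow is complete. One may take for $\sigma^2$ the spectral gap $\inf_f\varpi(|\nabla f|^2)/\mathrm{Var}_\varpi(f)$, if it is positive.
\item For the process of \cite[Section 5.2]{MM} on $\TT^d$, the velocities are uniform on the unit sphere and $A=e^{U(x)}y\cdot\nabla_x$, with $U$ of class $C^1$. One may take $\sigma^2=\inf_f\varpi(e^{2U}|\nabla f|^2)/(d\,\mathrm{Var}_\varpi(f))$.
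\end{itemize}

\begin{rmk}
For $t\leq\pi/\sigma$, Theorem \ref{general} applies whatever the value of $\gamma$. Let
\[
\tau_*=\inf\{t>0:\ \Phi_1(t)\leq e^{-1}\text{ for some }a>0\}.
\]
The choice $a=1$ shows that $\tau_*<3<\pi$. By scaling, the relaxation time $\inf\{t:\|e^{t\cL}\|\leq e^{-1}\}$ is at least $\tau_*/\sigma$, for every refreshment rate. This constant is optimal in the setting of the theorem. Numerically $\tau_*\approx2.62$, reached near $a=0.75$. For comparison, the bound of Eberle and L\"orler \cite[Theorem 7]{EL2}, which refines \cite{EL1}, gives $(1-e^{-1})/\sigma\approx0.63/\sigma$. Theirs holds for the larger class of all second-order lifts.
\end{rmk}

\subsection{Remark on anisotropic velocities}

Lemmas \ref{subord}, \ref{star} and \ref{monotone} use no symmetry. So if $\nu$ has any log-concave density on $\RR^d$, the supremum in \eqref{sup} can be restricted to those $k$ whose coordinates have no common factor.

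The upper bound of Theorem \ref{sandwich} does not even need log-concavity. Suppose that each variable $k\cdot y$, $k\neq0$, has a density bounded by $M$. Then $\re G_{k\cdot y}<\pi M$ on $\CC_+$. The same proof, applied to each mode, gives
\[
\|P_t-\mu\|\leq\Phi_{1/(2\pi M)}(t)\qquad\text{for all }t>0\text{ and }\gamma>0 .
\]

\section{Appendix}

\begin{lem}\label{causal}
Let $\theta\in\cA$ and $t>0$.
\begin{itemize}
\item[(a)] If $e^{tp}\theta(p)$ belongs to $\cA$, then $\|\theta\|_t=0$.
\item[(b)] If $\theta$ is holomorphic on $\{\re p>c\}$ with $c\geq0$, then $\|\theta\|_t\leq e^{ct}\sup_{\re p>c}|\theta|$. If $\theta\in H^\infty(\CC_+)$, then $\|\theta\|_t$ increases to $\sup_{\CC_+}|\theta|$ as $t\to\infty$.
\item[(c)] $\|\theta\|_t=\|\theta(\cdot/t)\|_1$.
\item[(d)] {\rm(Sarason)} If $\theta\in H^\infty(\CC_+)$, then
\[
\|\theta\|_t=\inf_{\psi\in H^\infty(\CC_+)}\ \sup_{p\in\CC_+}|\theta(p)-e^{-tp}\psi(p)| .
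\]
\end{itemize}
\end{lem}

\begin{proof}
Multiplication by $e^{-tp}$ is a delay by $t$, which gives (a). The inequality in (b) is Plancherel's theorem with the weight $e^{-cs}$. For $\theta\in H^\infty(\CC_+)$, our operators are the compressions to $L^2(0,t)$ of one operator on $L^2(\RR_+)$, of norm $\sup|\theta|$. These subspaces increase and have dense union, which gives the limit. Assertion (c) is a change of time scale.

For (d), the Laplace transform maps $L^2(0,t)$ onto $H^2\ominus e^{-tp}H^2$. Sarason's theorem \cite{Sar} states that, for an inner function $u$ and $\theta\in H^\infty$, the compression to $H^2\ominus uH^2$ of multiplication by $\theta$ has norm $\operatorname{dist}(\theta,uH^\infty)$. It is formulated on the disc and carries over to $\CC_+$ by conformal mapping. We apply it with $u=e^{-tp}$.
\end{proof}

\begin{lem}\label{julia}
If $b:\CC_+\to\CC_+$ is holomorphic and $b(p)/p\to1$ as $p\to+\infty$ along the real axis, then $\re b(p)\geq\re p$ on $\CC_+$.
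\end{lem}

\begin{proof}
This is Julia's lemma. By Herglotz's theorem, $\re b(p)$ is the sum of $c\re p$ and the Poisson integral of a positive measure, where $c=\lim_{x\to+\infty}\re b(x)/x=1$.
\end{proof}

\begin{lem}\label{poles}
We have $\|1/p\|_t=2t/\pi$ and $\|1/p^2\|_t=t^2/\beta^2$. For fixed $p_0,\eta>0$, as $t\to\infty$,
\[
\Big\|\frac1{p-p_0}\Big\|_t=\frac{e^{p_0t}}{2p_0}+O(1),\qquad\Big\|\frac1{p^2+\eta^2}\Big\|_t=\frac t{\pi\eta}+O(1).
\]
\end{lem}

\begin{proof}
The first two values are classical, and by scaling we may take $t=1$. The number $\|1/p\|_1^{-2}$ is the minimum of $\int|g'|^2/\int|g|^2$ under $g(0)=0$, which is $\pi^2/4$. The number $\|1/p^2\|_1^{-2}$ is the minimum of $\int|g''|^2/\int|g|^2$ under $g(0)=g'(0)=0$. This is the first eigenvalue $\beta^4$ of a beam that is clamped at one end and free at the other.

The operator attached to $1/(p-p_0)$ has kernel $e^{p_0(s-u)}\mathbf 1_{u<s}$. Without the indicator it would have rank one and norm $\sinh(p_0t)/p_0$. The difference has norm at most $1/p_0$, by Young's inequality.

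The operator attached to $1/(p^2+\eta^2)$ is $(W_+-W_-)/(2i\eta)$, where $W_\pm$ has kernel $e^{\pm i\eta(s-u)}\mathbf 1_{u<s}$. Each $W_\pm$ is unitarily equivalent to integration, so it has norm $2t/\pi$. Up to factors of modulus one, the kernels of $W_+^*W_-$ and $W_+W_-^*$ are integrals of $e^{-2i\eta u}$ over intervals. They are bounded by $1/\eta$, so both operators have norm at most $t/\eta$.

Let $Wh=(W_+h,W_-h)$. Then
\[
\|W_+-W_-\|^2=\|W^*W\|+O(t)=\|WW^*\|+O(t)=(2t/\pi)^2+O(t).
\]
The last step uses that $WW^*$ has diagonal blocks $W_\pm W_\pm^*$ and off-diagonal blocks of norm $O(t)$. Hence $\|W_+-W_-\|=2t/\pi+O(1)$.
\end{proof}

\begin{lem}\label{jensen}
Let $m$ be a probability on $[0,\infty)$ with mean at most $\sigma^2$, and let $s>0$ satisfy $(\sigma^2-a^2)s^2<\pi^2$. Then $\int\rho_\lambda(s)\,m(d\lambda)\geq\rho_{\sigma^2}(s)$, and the inequality is strict unless $m=\delta_{\sigma^2}$.
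\end{lem}

\begin{proof}
Let $g(x)=\cos\sqrt x$ for real $x\leq\pi^2$, and $g(x)=-1$ for $x\geq\pi^2$. This function is $C^1$. On $(-\infty,\pi^2)$ its derivative $-\sin\sqrt x/(2\sqrt x)$ is negative and strictly increasing. So for $x_0<\pi^2$ and all real $x$,
\[
\cos\sqrt x\geq g(x)\geq\cos\sqrt{x_0}+g'(x_0)(x-x_0),
\]
and the second inequality is strict if $x\neq x_0$.

Take $x=(\lambda-a^2)u^2$ and $x_0=(\sigma^2-a^2)u^2$, with $0<u\leq s$, and integrate against $m$. Since $g'(x_0)<0$, we obtain
\[
\int\co(\lambda-a^2,u)\,m(d\lambda)\geq\co(\sigma^2-a^2,u),
\]
with strict inequality unless $m=\delta_{\sigma^2}$. Integrating over $u\in(0,s)$ gives the same inequality for $\si(\cdot,s)$, and hence for $\rho_\lambda(s)$.
\end{proof}

\end{document}
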